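# The Price of Adapting to Shift in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for a policy's value in offline reinforcement learning (RL) with $S$ states, horizon $H$ and $n$ logged trajectories. If actions are known to have no effect on transitions, the problem is a contextual bandit and $S$ is irrelevant. We determine how much of this advantage survives when the effect of actions is small but the interval must remain valid in every environment. Suppose that $\log S\ll H\le S^{o(1)}$, and that the target policy shifts each next-state distribution by at most $(\log S/H)^{1/\beta}$ in $\chi^2$ divergence, where $0<\beta<1$. Up to $S^{o(1)}$ factors, the optimal length is
$$\min\Big\{1,\ n^{-1/2}+\sqrt S\,\min(n,S)^{(1+\beta)/4}/n\Big\}.$$
Informative intervals therefore begin at $S^{2/(3-\beta)}$ trajectories, and the bandit rate is reached at $S^{(3+\beta)/2}$. Both exponents move continuously between a bandit end and an RL end. We also find the optimal length when only the average shift is small. One procedure attains both rates without a shift model or a value model, and the same rates govern safe policy selection.

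## 1 Introduction

Many offline RL problems are close to contextual bandit (CB) problems. A reminder sent by a health application mostly affects what the user does today, and only slightly affects tomorrow's state. An analyst evaluating a new reminder policy would like to benefit from this. However, the analyst is rarely told that the delayed effects are small. The same logs must supply both the estimate and the evidence that it can be trusted.

Krishnamurthy et al. (2023) proposed measuring the hardness of such an instance by its *shift*, the effect of actions on next-state distributions. They sought confidence intervals (CIs) that are valid in general and that shed their dependence on the number of states as the shift vanishes. Their construction takes as input an estimated shift model and a valid bound on its error. Without structural assumptions, learning an $S\times S$ kernel to this standard takes on the order of $S^2$ trajectories. This leaves the underlying question open: how narrow can an always-valid CI be on an instance that happens to have small shift?

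We answer this question with matching upper and lower bounds. The table lists the resulting sample sizes, up to $S^{o(1)}$ factors.

| Instance | Informative CI | CI of length $n^{-1/2}$ |
|---|---|---|
| No shift | $S^{2/3}$ | $S^{3/2}$ |
| Shift at most $(\log S/H)^{1/\beta}$ at every state | $S^{2/(3-\beta)}$ | $S^{(3+\beta)/2}$ |
| Arbitrary shift, good coverage | $S$ | $S^2$ |

Valid intervals cannot be free of $S$, even on exact bandit instances. They can nevertheless be informative when almost no state has been visited. The way in which the shift is spread also matters: an effect that is weak at every state is polynomially cheaper to certify than an equally small average effect that is concentrated on a few trajectories.

**Related Work:** Zanette and Brunskill (2018) and Zhang et al. (2022) adapt to bandit structure in online RL. In offline RL, the tabular guarantees for pessimism (Jin et al., 2021) and marginalized importance sampling (Xie et al., 2019) need at least order $S$ trajectories. Zeng et al. (2024) establish the rate $n^{-1/2}+S/n$, up to logarithms, for one-step treatment effects with unknown propensities.

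Testing is known to limit the adaptivity of confidence sets (Robins and van der Vaart, 2006), and Liu et al. (2019) use second-order U-statistics to detect bias in causal estimators. Our certificate is a rescaled collision statistic of the kind developed for closeness testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). The closest result is the tolerant testing bound of Canonne et al. (2021). For $n\le S$, our average-shift rate has the same form as theirs. For $n>S$, our intervals are narrower than their test would give. The exponents in the middle row come from the sequential structure and have no counterpart in that work.

We also borrow three techniques. Splicing logged trajectories appears in Fonteneau et al. (2010) and Mandel et al. (2016). Truncated expansions of policy values appear in Tang et al. (2020) and Farias et al. (2022). Our lower bounds combine moment matching (Wu and Yang, 2016) with randomly labelled states (Foster et al., 2022; Jia et al., 2024).

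## 2 Preliminaries

**Setting:** An episodic Markov decision process (MDP) has $S\ge2$ states, finitely many actions and horizon $H$. The initial state $x_1$ has an unknown law. Given $(x_h,a_h)$, the reward $r_h\in[0,1]$ and next state $x_{h+1}$ are drawn from an unknown, step-dependent kernel. The last state $x_{H+1}$ is fixed. For a Markov policy $\pi'$, let $P_h(\cdot|x,\pi')$ be the next-state law and let $d_h^{\pi'}$ be the law of $x_h$.

**Data Collection Process:** We observe $n$ independent trajectories of a known behavioral policy $\pi_b$, and write $d_h=d_h^{\pi_b}$. The evaluation policy $\pi$ satisfies the usual CB overlap condition $\pi_h(a|x)\le K\pi_{b,h}(a|x)$. An MDP has *concentrability* $C$ if $d_h^{\pi'}\le Cd_h$ for all $h$ and $\pi'$. Our lower bounds use the *two-action design*: the actions are $\pm1$, $\pi_b$ is uniform, and $\pi$ always plays $+1$.

### 2.1 Estimand of Interest

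Let $V_h$ be the value function of $\pi$. Our estimand is $J(\pi)=\mathbb E V_1(x_1)$. The stepwise treatment effects of Krishnamurthy et al. sum to $J(\pi)-J(\pi_b)$. Since a sample mean estimates $J(\pi_b)$, our results also describe this sum.

A CI is *valid* if it contains $J(\pi)$ with probability at least $1-\delta$ in **every** MDP. For a class $\mathcal M$ of MDPs, let $\mathcal W(\mathcal M)$ be the infimum of all $w$ such that some CI, valid for $\delta=0.1$, has length at most $w$ with probability at least $0.9$ on each member of $\mathcal M$.

Throughout, $\bar n=\min(n,S)$ and $L=\lceil100\log(2nSH/\delta)\rceil$. The symbols $\lesssim$ and $\gtrsim$ hide fixed polynomials in $H$, $K$ and $L$.

## 3 Shift Model

Following Krishnamurthy et al., the shift is
$$\Delta_h(y|x)=P_h(y|x,\pi)-P_h(y|x,\pi_b).$$
We measure its size in two ways. The *uniform shift* and the *average shift* are, respectively,
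$$\max_{h,x}\sum_y\frac{\Delta_h(y|x)^2}{P_h(y|x,\pi_b)}\qquad\text{and}\qquad\sum_h\mathbb E_{\pi_b}\|\Delta_h(\cdot|x_h)\|_1,$$
with $0/0=0$. The first is small when actions have a weak effect everywhere. The second allows strong effects on a small share of trajectories.

Let $\mathcal M_{\rm unif}(\eta)$ contain the MDPs with uniform shift at most $\eta$. Let $\mathcal M_{\rm avg}(\sigma)$ contain those with average shift at most $\sigma$ and concentrability $4$. Our procedure is not given $\eta$, $\sigma$ or $C$.

## 4 Theory: Certified Propagation

The procedure removes the shift at frequently visited states by splicing trajectories. It corrects the remaining shift up to a chosen order. It then bounds what is left by comparing trajectories that meet at a common state.

### 4.1 Inputs

All three inputs are computed from the logged data.

**Input 1 (Replayed trajectories):** Take two disjoint sets of $n_0=\lfloor n/2\rfloor$ trajectories. Call a pair $(h,x)$ with $h\le H$ *frequent* if it occurs at least $30KL$ times in the first set, and *rare* otherwise. Let $\tilde\pi$ follow $\pi$ at frequent pairs and $\pi_b$ at rare pairs.

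Cut each trajectory of the second set whenever it arrives at a frequent pair. Its first piece, which may consist of $x_1$ alone, joins a start queue. Each later piece joins the queue of the pair where it begins. In the queue of $(h,x)$, independently keep a piece whose first action is $a$ with probability $\pi_h(a|x)/(K\pi_{b,h}(a|x))$.

To build a new trajectory, take the next start piece and repeatedly append the next unused kept piece from the queue just reached. Continue building trajectories until a required queue is empty.

A *sample* consists of the first $m$ replayed trajectories, for any power of two $m$ such that this many were completed. The original data also count as a sample, with $m=n$, all pairs declared rare, and $\tilde\pi=\pi_b$. Split each sample into $2L+2$ batches of size $b=\lfloor m/(2L+2)\rfloor$, and discard it if $b=0$.

**Input 2 (Truncated weights):** On a trajectory of the sample, put $\rho_h=\pi_h(a_h|x_h)/\tilde\pi_h(a_h|x_h)$ and $u_h=\rho_h-1$. Let $E_j$ denote the elementary symmetric polynomial of degree $j$. For each order $1\le k\le\min(H,L)$, define
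$$W_h^\circ=\sum_{j=0}^{k-1}E_j(u_1,\dots,u_{h-1}),\qquad M_k=\big(7K\sqrt{HL}/k\big)^k.$$
Let $W_h$ be $W_h^\circ$ clipped to $[-M_k,M_k]$, and set
$$\psi=\sum_{h=1}^HW_h\rho_hr_h,\qquad Z_h=W_h\rho_h-W_{h+1}.$$
Let $\bar\psi$ be the mean of $\psi$ on the first batch. With $k=1$ and the original data, this is the ordinary CB estimator.

**Input 3 (Shift certificates):** The bias of $\bar\psi$ is controlled by the *residual shift*
$$\phi_h(y)=\mathbb E_{\tilde\pi}\big[Z_h\mathbf 1\{x_{h+1}=y\}\big].$$
We estimate only its norm. On the second batch, let $N_h(y)$ count the trajectories with $(h,x_h)$ rare and $x_{h+1}=y$. Put
$$\mu_h(y)=\frac{N_h(y)+L}b,\qquad\Gamma=\sum_{h,y}\mu_h(y),\qquad\theta=\frac{4K^2M_k^2\sqrt{\min(b,S)}}b.$$
Group the remaining batches into $L$ pairs. Each pair gives two empirical versions $\hat\phi_h,\hat\phi_h'$ of $\phi_h$, and hence a statistic
$$U_h=\sum_y\hat\phi_h(y)\hat\phi_h'(y)/\mu_h(y).$$
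Let $\bar U_h$ be the median of these $L$ values, and let $\hat Q_h=2\max(\bar U_h+12\theta,0)$.

### 4.2 Combining Inputs

Each sample and order gives an interval centered at $\bar\psi$ with radius
$$4H\big(1+KM_k\sqrt\Gamma\big)\sqrt{L/b}+H\sqrt{\Gamma\textstyle\sum_h\hat Q_h}.\tag{1}$$
Our interval $I$ is the intersection of all these intervals with $[0,H]$. Unvisited states need not be enumerated, so computing $I$ takes $\lesssim n$ arithmetic and table operations.

**Theorem 4.1 (Uniform shift).** *The interval $I$ is valid for all $n,S,H$. Now fix $\beta\in(0,1)$, $\gamma>0$, $K$ and $\delta$. Let $S\to\infty$ with $n=S^{\gamma+o(1)}$, $H=S^{o(1)}$ and $H/\log S\to\infty$. Put $\eta=(\log S/H)^{1/\beta}$ and*
$$\mathcal R_{\rm unif}=\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt S\,\bar n^{(1+\beta)/4}}n\Big\}.$$

1. *On every MDP in $\mathcal M_{\rm unif}(\eta)$, we have $|I|\le S^{o(1)}\mathcal R_{\rm unif}$ with probability at least $1-\delta$.*
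2. *In the two-action design, $\mathcal W(\mathcal M_{\rm unif}(\eta))\ge S^{-o(1)}\mathcal R_{\rm unif}$.*

The exponent has a simple interpretation. Write $\Lambda=H/\log S$. At order $k$, the squared residual shift is roughly $\Lambda^k\eta^k$, while the noise in its certificate is roughly $\Lambda^k/\sqrt{\bar n}$. These balance when $\Lambda^k=\bar n^{\beta/2}$. The lower bound shows that no other use of the data improves on this balance.

Some condition on the horizon is necessary. If $K^H$ is small, ordinary importance sampling already gives narrow valid intervals.

**Theorem 4.2 (Average shift).** *Put*
$$\mathcal R_{\rm avg}=\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt S\,\bar n^{1/4}}n+\min\Big(\frac Sn,\sqrt{\frac{\sigma S}n}\Big)\Big\}.$$

1. *On every MDP with average shift at most $\sigma$ and concentrability $C$, we have $|I|\lesssim C\mathcal R_{\rm avg}$ with probability at least $1-\delta$. If $n\le S$, the factor $C$ can be omitted.*
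2. *In the two-action design with $H\ge3\log_2S$, we have $\mathcal W(\mathcal M_{\rm avg}(\sigma))\gtrsim\mathcal R_{\rm avg}$ for all $n\ge1$ and $\sigma\ge0$.*

For $\sigma\le1$, informative intervals thus require about $S^{2/3}+\sigma S$ trajectories. Instances covered by Theorem 4.1 can have average shift $S^{-o(1)}$. Judged by that average alone, they would appear to need $S^{1-o(1)}$ trajectories. The higher-order corrections save a polynomial factor.

The case $\sigma=0$ does not contradict the theorem of Krishnamurthy et al., which is conditional on its inputs. It shows that those inputs cannot all be supplied at rates free of $S$ without structural assumptions.

## 5 Modifying Pessimistic Policy Selection

Let $\Pi$ be a finite class of policies satisfying overlap. Compute an interval $I_\pi$ for each $\pi\in\Pi$ and a Hoeffding interval for $J(\pi_b)$, all with error probability $\delta/(|\Pi|+1)$. Select the policy with the largest lower endpoint if that endpoint exceeds the upper endpoint for $\pi_b$. Otherwise keep $\pi_b$. Call the result $\hat\pi$.

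**Corollary 5.1.** *In every MDP, with probability at least $1-\delta$, we have $J(\hat\pi)\ge J(\pi_b)$ and*
$$J(\pi)-J(\hat\pi)\le|I_\pi|+H\sqrt{2\log(2(|\Pi|+1)/\delta)/n}\qquad\text{for all }\pi\in\Pi.$$
*Conversely, consider any rule that chooses between $\pi$ and $\pi_b$ and, in every MDP, does worse than $\pi_b$ with probability at most $0.1$. In the setting of either lower bound above, there is an MDP in the corresponding class on which, with probability at least $1/2$, the rule forgoes an improvement of the order of that lower bound.*

The guarantee against $\pi$ depends only on the shift and coverage relevant to $I_\pi$. The converse applies to every safe rule, whether or not it constructs intervals.

**Conclusion:** Shift determines the cost of valid offline inference, with exponents that interpolate continuously between bandit and general instances. We have not optimized the factors in $H$ or the logarithms. Unknown behavioral policies and function approximation remain open.

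## A Proofs for Section 4: Upper Bounds

By Bernstein's inequality, a binomial variable $X$ satisfies
$$|X-\mathbb EX|\le(\mathbb EX+L)/2\tag{2}$$
except with probability $2e^{-L/10}$. Let $q$ be the probability that a trajectory of $\tilde\pi$ visits a rare pair.

We first show that replay produces independent trajectories. Call an MDP *$C$-covered* if, for every choice of the rare set,
$$\Pr\nolimits_{\tilde\pi}\big(d_h^{\tilde\pi}(x_h)>Cd_h(x_h)\text{ for some }h\big)\le\delta/(4n).$$
Concentrability $C$ implies this condition.

**Lemma A.1.** *Given the rare set, the replayed trajectories can be coupled to an infinite i.i.d. sequence of $\tilde\pi$-trajectories so that they form an initial segment of it. If the MDP is $C$-covered, $C\ge1$ and $1\le m\le n_0/(18KC)$, then with probability at least $1-\delta/2$, replay completes $m$ trajectories and $q\lesssim CS/n$.*

*Proof.* For each queue, draw in advance an independent, infinite i.i.d. sequence of pieces under $\pi_b$, together with their acceptance coins. By the Markov property, reading these sequences in order generates the second data set with the correct law. The observed queues are then initial segments of the infinite ones.

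At a frequent pair, pieces are kept with probability $1/K$, and the first action of a kept piece has law $\pi$. All its later actions are taken at rare pairs. Replay on the infinite queues therefore gives i.i.d. $\tilde\pi$-trajectories. The actual replay agrees with it until it stops.

For the second claim, apply (2) to the counts in the first data set. This gives $n_0d_h(x)\ge19KL$ at frequent pairs and $n_0d_h(x)\le61KL$ at rare pairs. Hence
$$q\le61KLCSH/n_0+1/n.$$

Fix a frequent pair with $d_h^{\tilde\pi}(x)\le Cd_h(x)$, and write $v=n_0d_h(x)$. Three more applications of (2) give the following bounds.

- Its observed queue has at least $\lceil v/3\rceil$ pieces.
- At least $v/(6K)-L/2$ of the first $\lceil v/3\rceil$ pieces of its infinite queue are kept.
- The first $m$ trajectories of the infinite replay visit it at most $v/(12K)+L/2$ times.

Since $v\ge19KL$, this queue does not run out. With probability at least $1-\delta/4$, these $m$ trajectories visit no pair with $d_h^{\tilde\pi}(x)>Cd_h(x)$. The uses of (2) fail with total probability at most $8HSe^{-L/10}\le\delta/4$. ∎

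Next we analyze a single interval. Define
$$\nu_h(y)=\Pr\nolimits_{\tilde\pi}\big((h,x_h)\text{ rare},\ x_{h+1}=y\big),\qquad\chi=\max_h\sum_y\phi_h(y)^2/\nu_h(y).$$

**Lemma A.2.** *Fix a rare set and an order $k$, and take $m$ i.i.d. $\tilde\pi$-trajectories with $b\ge1$. Except with probability $5HSe^{-L/10}$, the interval (1) contains $J(\pi)$ and has length*
$$\lesssim\frac1{\sqrt m}+\sqrt{\Big(q+\frac Sm\Big)\Big(\chi+\frac{M_k^2\sqrt{\min(m,S)}}m\Big)}.\tag{3}$$

*Proof.* By (2), we may assume that $\frac12(\nu_h+L/b)\le\mu_h\le2(\nu_h+L/b)$ pointwise. Condition on the second batch. We then have
$$q\le2\Gamma,\qquad L/b\le\Gamma\le2H(q+SL/b).\tag{4}$$

The weight $W_h$ is determined before $a_h$ is drawn. The Bellman equation therefore gives
$$\mathbb E[W_hV_h(x_h)]=\mathbb E[W_h\rho_hr_h]+\mathbb E[(W_{h+1}+Z_h)V_{h+1}(x_{h+1})].$$
Put $Q_h=\sum_y\phi_h(y)^2/\mu_h(y)\le2\chi$. Then
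$$|J(\pi)-\mathbb E\psi|\overset{(i)}=\Big|\sum_{h,y}\phi_h(y)V_{h+1}(y)\Big|\overset{(ii)}\le H\sqrt{\Gamma\textstyle\sum_hQ_h}.\tag{5}$$
Step (i) telescopes the preceding identity, using $W_1=1$ and $V_{H+1}=0$. Step (ii) is Cauchy–Schwarz.

We have $|Z_h|\le2KM_k$, and $Z_h=0$ when $(h,x_h)$ is frequent. Hence the covariance matrix $\Sigma$ of the vector $\hat\phi_h/\sqrt{\mu_h}$ satisfies
$$\Sigma\preceq(4K^2M_k^2/b)\operatorname{diag}(\nu_h/\mu_h).$$
Since $\nu_h/\mu_h\le2$ and $\mu_h\ge1/b$, we have $\sum_y(\nu_h/\mu_h)^2\le4\min(b,S)$. It follows that $\|\Sigma\|\le2\theta$ and $\operatorname{tr}\Sigma^2\le4\theta^2$. By independence of the two batches, $\mathbb EU_h=Q_h$ and
$$\operatorname{Var}U_h\le2\|\Sigma\|Q_h+\operatorname{tr}\Sigma^2\le4\theta Q_h+4\theta^2.$$
By Chebyshev's inequality, with probability at least $3/4$,
$$|U_h-Q_h|\le4\sqrt{\theta Q_h}+4\theta\le Q_h/2+12\theta.$$
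The median obeys this bound except with probability $e^{-L/8}$. In that case
$$Q_h\le\hat Q_h\le3Q_h+48\theta.\tag{6}$$

Finally, $|\psi|\le KM_kH$, and $\psi\in[0,H]$ if no rare pair is visited. Thus $\mathbb E\psi^2\le H^2(1+K^2M_k^2q)$. By Bernstein's inequality and (4), the first term of (1) bounds $|\bar\psi-\mathbb E\psi|$ except with probability $2e^{-L}$. Coverage now follows from (5) and (6). The length bound follows from (4) and (6). ∎

There are at most $nH$ combinations of sample and order. Apply Lemma A.2 to the original data and to the relevant initial segments of the infinite replay. All its conclusions hold together with probability at least $1-\delta/2$. This proves that **$I$ is valid**. On the same event, (3) bounds $|I|$ for every completed sample. This includes samples with $b=0$, since then $m\lesssim1$.

It remains to bound the residual shift.

**Lemma A.3.** *For $k=1$,*
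$$\chi\le K\min\Big\{Kq,\ \max_h\mathbb E_{\tilde\pi}\|\Delta_h(\cdot|x_h)\|_1\Big\}.$$
*If the uniform shift is at most $\eta$, then every order $k$ with $M_k\le n$ satisfies $\chi\lesssim qM_k^2\eta^k+1/n$.*

*Proof.* For $k=1$ we have $Z_h=u_h$. Hence $|\phi_h|\le K\nu_h$ and $\phi_h=\mathbb E_{\tilde\pi}[\mathbf 1\{(h,x_h)\text{ rare}\}\Delta_h(\cdot|x_h)]$. The first claim follows.

For general $k$, the recursion for elementary symmetric polynomials gives
$$Z_h^\circ:=W_h^\circ\rho_h-W_{h+1}^\circ=u_hE_{k-1}(u_1,\dots,u_{h-1}).$$
Given the whole state path, the actions are independent, and the conditional mean of $u_h$ is
$$\xi_h=\mathbf 1\{(h,x_h)\text{ rare}\}\,\frac{\Delta_h(x_{h+1}|x_h)}{P_h(x_{h+1}|x_h,\pi_b)}.$$
The $\xi_h$ are martingale differences with conditional second moment at most $\eta$, and $\mathbb E\xi_h^2\le q\eta$.

Put $v_{j,h}=\mathbb E[E_j(\xi_1,\dots,\xi_h)^2]$. Then $v_{1,h}\le qh\eta$ and $v_{j,h}\le v_{j,h-1}+\eta v_{j-1,h-1}$. Induction gives $v_{j,h}\le q\binom hj\eta^j$ for $j\ge1$. The conditional mean of $Z_h^\circ$ given the state path is an increment of the martingale $E_k(\xi_1,\dots,\xi_h)$, so its second moment is at most $v_{k,H}$. By Cauchy–Schwarz,
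$$\sum_y\frac{\phi_h(y)^2}{\nu_h(y)}\le\mathbb E\big[\mathbb E[Z_h\mid\text{state path}]^2\big]\le2q\binom Hk\eta^k+2\mathbb E(Z_h-Z_h^\circ)^2.\tag{7}$$

We now show that clipping is rare. The $u_h$ are martingale differences bounded by $K$. By the maximal Azuma inequality, all their partial sums are at most $K\sqrt{HL}$ in absolute value, except with probability $2e^{-L/2}$.

On this event, take complex $z$ with $|z|=k/(K\sqrt{HL})\le1$. The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives
$$\Big|\prod_{i<h}(1+zu_i)\Big|\le e^{k+k^2/(2L)}\le e^{3k/2}.$$
Cauchy's coefficient estimate yields $|W_h^\circ|\le k|z|^{-k}e^{3k/2}\le M_k$ for all $h$. Hence $Z_h=Z_h^\circ$ on this event.

On every trajectory, $|Z_h^\circ|\le K^k\binom Hk\le M_k^2$. The last term of (7) is therefore at most $36K^2n^4e^{-L/2}\lesssim1/n$. The first term is at most $2qM_k^2\eta^k$. ∎

**Proof of Theorem 4.2, part 1.** If $n_0<18KC$, the bound with the factor $C$ is trivial. Otherwise, take $k=1$ and the largest power of two $m\le n_0/(18KC)$. Lemmas A.1 and A.3 give $q\lesssim CS/n$ and $\chi\lesssim C\min(S/n,\sigma)$. Substituting into (3) proves the claim.

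If $n\le S$, use the original sample instead. It has $q=1$ and $\chi\lesssim\min(1,\sigma)$, so (3) gives the bound without $C$. ∎

**Proof of Theorem 4.1, part 1.** We first show that, for each fixed $\epsilon>0$, every MDP in the class is $S^\epsilon$-covered once $S$ is large.

The likelihood ratio of the state path under $\tilde\pi$, relative to $\pi_b$, is a product of factors $1+\zeta_h\in[0,K]$. Under $\pi_b$, each $\zeta_h$ has conditional mean zero and conditional second moment at most $\eta$. For a fixed integer $j\ge2$,
$$(1+\zeta_h)^j\le1+j\zeta_h+j^2K^j\zeta_h^2.$$
The $j$th moment of the likelihood ratio is thus at most $\exp(j^2K^j\eta H)$. This is $S^{o(1)}$, because $\eta H=\Lambda^{1-1/\beta}\log S=o(\log S)$. Jensen's and Markov's inequalities give
$$\Pr\nolimits_{\tilde\pi}\big(d_h^{\tilde\pi}(x_h)>S^\epsilon d_h(x_h)\big)\le S^{-\epsilon(j-1)+o(1)}.$$
Taking $j$ large proves the coverage claim.

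Fix $\epsilon<\gamma$. Lemma A.1 supplies a sample with $m=nS^{-\epsilon-o(1)}$ and $q\le S^{\epsilon+o(1)}\bar n/n$. Choose $k=\lceil\beta\log\bar n/(2\log\Lambda)\rceil$, so that $\eta^k\le\bar n^{-1/2}$. We have $L=\Theta(\log S)$ and $L/k=\Theta(\log\Lambda)$. Hence $k\le\min(H,L)$ for large $S$, and
$$\log M_k^2=k\log\Big(49K^2\,\frac HL\,\frac{L^2}{k^2}\Big)=(1+o(1))k\log\Lambda=\big(\tfrac\beta2+o(1)\big)\log\bar n.$$
In particular $M_k\le n$. Lemma A.3 and (3) now give
$$|I|\le S^{\epsilon+o(1)}\Big(n^{-1/2}+\sqrt{\tfrac Sn\cdot\tfrac{\bar n^{(1+\beta)/2}}n}\Big).$$
Since $|I|\le H$ and $\epsilon$ is arbitrary, the claim follows. ∎

## B Proofs for Section 4: Lower Bounds

We work in the two-action design and put $D=\lceil20\log S\rceil$. Two priors on MDPs have *gap $g$ for $\mathcal M$* if, for some $v$, the following hold.

- Their data laws are within total variation $0.2$.
- Under the first, with probability at least $0.97$, the MDP lies in $\mathcal M$ and $J(\pi)\le v$.
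- Under the second, with probability at least $0.97$, $J(\pi)\ge v+g$.

Such priors imply $\mathcal W(\mathcal M)\ge g$. Otherwise, some valid interval would lie entirely below $v+g$ with probability at least $0.97\cdot0.8$ under the first prior, and at most $0.13$ under the second.

For the term $n^{-1/2}$, use one state and a final Bernoulli reward with mean $\frac12+t\mathbf 1\{a_H=1\}$. By Pinsker's inequality, $t=0$ and $t=1/(20\sqrt n)$ have gap $1/(20\sqrt n)$ for both classes.

### B.1 Hiding Dynamic Components

A *cell* is a random MDP with at most $s$ states. For a cell $G_i$, let $\mathsf P_j^i$ be the joint law of $j$ behavioral trajectories from a single draw of it. Our hard MDPs are disjoint unions of cells. The initial state selects a cell, and the episode stays there. The *mass* of a cell is the probability of selecting it. Leftover states are unreachable and have no shift.

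The next lemma hides many small copies of a dynamic cell $G_*$. Its visible effects are partly imitated by *decoy* cells $G_1,G_2,\dots$, and the remainder is lost in the sampling noise of a reference cell $G_0$.

**Lemma B.1.** *Let $S\ge1000s$, $N=\lfloor S/s\rfloor-1$ and $\tilde n=\min(n,N)$. Take finitely many decoy cells with real coefficients $c_i$ such that $\sum_ic_i=1$ and $B:=\sum_i|c_i|\le S$. Assume that every cell's one-trajectory law is within $S^{-2}$ of $\mathsf P_1^0$ in $\ell_1$, and that*
$$\sum\frac{(\mathsf P_j^*-\sum_ic_i\mathsf P_j^i)^2}{\mathsf P_j^0}\le2^j\tau^2\qquad(2\le j\le D),\tag{8}$$
*where the outer sum is over outcomes. Suppose that*
$$0<\lambda\le\frac nN,\qquad BD^4\lambda^2\le\frac{\tilde n}{100N},\qquad\tau\lambda^2\le\frac{\sqrt{\tilde n}}{100N}.\tag{9}$$
*Then there are two priors whose data laws are within total variation $0.12$. Under each, the applicable statements below hold with probability at least $0.97$.*

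- *The decoys have total mass at most $160NBD^4\lambda^2/n$.*
- *Under the first prior, all other cells have type $G_0$.*
- *Under the second, all other cells have type $G_0$ or $G_*$, and the latter have total mass at least $\varepsilon:=N\lambda/(440n)$.*

*Proof.* **Moment matching.** Put $a=1/(4D^2)$. A polynomial $f$ of degree at most $D$ satisfies Markov's inequality $\|f'\|_{[0,1]}\le2D^2\|f\|_{[0,1]}$ in the supremum norm. Hence $\|f\|_{[0,1]}\le2\|f\|_{[a,1]}$. Since $\lambda\le1$ by (9), the Hahn–Banach and Riesz theorems give a signed measure $\zeta$ on $[a,1]$ with $\|\zeta\|\le2$ and $\int f\,d\zeta=f(\lambda)$ for all such $f$.

Let $p_j(t)=e^{-t}t^j/j!$ and $\tilde p_j=\int(\lambda/t)^2p_j(t)\,\zeta(dt)$. The absolute values of the coefficients of $t^l$ in $p_j(t)/t^2$, summed over $j\ge2$, total at most $2^l/l!$. Therefore
$$\sum_{j\ge2}|p_j(\lambda)-\tilde p_j|\le3\sum_{l>D}2^l/l!\le3e^{-D}.\tag{10}$$
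Define the signed measure $\kappa(dt,i)=\frac12c_i(\lambda/t)^2\zeta(dt)$, with positive and negative parts $\kappa^\pm$. By (9),
$$\|\kappa\|\le16BD^4\lambda^2\le\omega:=\tilde n/(4N).$$

**The priors.** Give each of $N$ cells an independent rate and type as follows, and then draw the cells independently.

| Probability | Rate | First prior | Second prior |
|---|---|---|---|
| $1/2$ | $\lambda$ | $G_0$ | $G_*$ |
| $\omega$ | $1$ | $G_0$ | $G_0$ |
| $\kappa^+(dt,i)$ | $t$ | $G_i$ | $G_0$ |
| $\kappa^-(dt,i)$ | $t$ | $G_0$ | $G_i$ |
| remainder | $0$ | $G_0$ | $G_0$ |

Add one cell of type $G_0$ with rate $10n$, and make masses proportional to rates.

The first $N$ rates have expected sum at most $n$. The decoy rates have expected sum at most $N\|\kappa\|$. With probability at least $0.98$, neither sum exceeds $100$ times its bound. With probability at least $0.99$, at least $N/4$ cells come from the first row. The total rate then lies in $[10n,110n]$, and the mass claims follow.

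**The distance.** First suppose that each cell independently contributes a Poisson number of trajectories, with mean equal to its rate. For one of the $N$ cells, the difference between the two data laws on outcomes with $j$ trajectories is
$$\tfrac12p_j(\lambda)\Big(\mathsf P_j^*-\sum_ic_i\mathsf P_j^i\Big)+\tfrac12\big(p_j(\lambda)-\tilde p_j\big)\sum_ic_i(\mathsf P_j^i-\mathsf P_j^0).$$
Let $f_1$ collect the first terms for $2\le j\le D$, and let $f_2$ collect everything else. The case $j=0$ contributes nothing. The case $j=1$ contributes at most $(\frac12+\|\kappa\|)S^{-2}$ in $\ell_1$. By (10),
$$\|f_2\|_1\le\tfrac34S^{-2}+4Be^{-D}\le S^{-2}.$$

Call the two laws $\mathsf Q,\mathsf Q'$. Both dominate $\omega p_j(1)\mathsf P_j^0$ on outcomes with $j$ trajectories. Therefore
$$\sum\big(\sqrt{\mathsf Q}-\sqrt{\mathsf Q'}\big)^2\overset{(i)}\le\sum\frac{4f_1^2}{\mathsf Q+\mathsf Q'}+2\|f_2\|_1\overset{(ii)}\le\frac{\tau^2}\omega\sum_{j\ge2}\frac{2^jp_j(\lambda)^2}{p_j(1)}+\frac2{S^2}\le\frac{12\tau^2\lambda^4}\omega+\frac2{S^2}.$$
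Step (i) separates outcomes according to whether $|f_1|\ge|f_2|$. Step (ii) uses (8).

Squared Hellinger distance is subadditive over independent cells. By (9), its total is at most $0.0048+2/S<0.01$. Hence the total variation distance is at most $0.1$.

Finally, pool the trajectories, order them at random and keep the first $n$. Given the MDP and the total count, they are i.i.d. The total rate is at least $10n$, so fewer than $n$ are available with probability below $0.01$ under each prior. This gives the bound $0.12$. ∎

### B.2 Randomly Labelled Cells

We obtain cells from MDPs with latent states $z_h\in\mathbb Z_F$. Put $T=FHD^2$, and draw independent uniform keys $\mathrm{key}(h,t)\in\mathbb Z_F$ for $h\le H$ and $t\le T$. At every step, an episode draws a fresh uniform *tag* $t_h\le T$. Its observed state is
$$x_h=\big(t_h,\ z_h+\mathrm{key}(h,t_h)\big).$$
Given the keys, this is an MDP with $s=F^2HD^2$ states. Its values, shifts and concentrability are those of the latent MDP.

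Consider $j\le D$ trajectories. At the first occurrence of a step–tag pair, the second coordinate of the state is uniform and independent of everything else. Each repeated occurrence reveals only the difference between two latent states. Let $R$ be the number of repeats, and let $Y\in\mathbb Z_F^R$ list these differences. Up to independent uniform noise, the data consist of the tags, actions, rewards and $Y$.

Given the earlier tags, each of the $jH$ tags is a repeat with probability at most $j/T$. Hence
$$\mathbb EF^R\le(1+Fj/T)^{jH}\le e.\tag{11}$$

### B.3 Proof of Theorem 4.1, Part 2

Take $F=2H$ and zero rewards. The latent MDP is a random walk with drift parameter $\vartheta\in[0,1]$:
$$z_1=0,\qquad z_{h+1}=z_h+\xi_h,\qquad\Pr(\xi_h=\pm1\mid a_h)=(1\pm\vartheta a_h)/2.$$
Its uniform shift is $\vartheta^2$. Let $G_0$ have drift zero. All these cells have the same one-trajectory law, and $N=S^{1-o(1)}$.

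For $j\le D$ trajectories, the joint density of actions and increments relative to drift zero is $\prod(1+\vartheta a\xi)$, taken over all transitions. The density of the observed data is therefore
$$\sum_A\vartheta^{|A|}a_Af_A,\qquad f_A=\mathbb E_0[\xi_A\mid\text{tags},Y].$$
Here $A$ ranges over sets of transitions, and $a_A,\xi_A$ are products over $A$. These terms are orthogonal under drift zero, because the actions are then independent of the tags and $Y$.

For fixed tags, Parseval's identity gives
$$\sum_A\mathbb E_0f_A^2=\sum_{y:\,\Pr_0(Y=y)>0}\frac{\sum_A(\mathbb E_0[\xi_A\mathbf 1\{Y=y\}])^2}{\Pr_0(Y=y)}=\#\{y:\Pr\nolimits_0(Y=y)>0\}\le F^R.$$
Suppose that $G_*$ has drift $\vartheta_*$ and the decoys have drifts $\vartheta_i$. By (11), the left side of (8) is at most
$$e\,\sup_{l\ge0}\Big(\vartheta_*^l-\sum_ic_i\vartheta_i^l\Big)^2.\tag{12}$$

Choose $\vartheta_*^2=16\log(nS)/(H-1)=\Theta(1/\Lambda)$, so that $\sqrt\eta\le\vartheta_*\le1$ for large $S$. Put $\ell=\lceil\beta\log\bar n/\log\Lambda\rceil$. Use $\ell+1$ decoys with equally spaced drifts $0,\sqrt\eta/\ell,\dots,\sqrt\eta$. Let $c_i$ be the Lagrange interpolation coefficients for evaluation at $\vartheta_*$. Then
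$$B\le\Big(\frac{\ell\vartheta_*}{\sqrt\eta}\Big)^\ell\sum_{i=0}^\ell\frac1{i!(\ell-i)!}\le\Big(\frac{2e\vartheta_*}{\sqrt\eta}\Big)^\ell.$$

The difference in (12) vanishes for $l\le\ell$. For $l>\ell$, its absolute value is at most $\vartheta_*^\ell+B\eta^{\ell/2}$. Thus (8) holds with $\tau=2(2e\vartheta_*)^\ell$. Since $\ell=o(\log S)$ and $\Lambda=S^{o(1)}$,
$$B\le\bar n^{(1-\beta)/2}S^{o(1)},\qquad\tau=\bar n^{-\beta/2}S^{o(1)}.$$
The last two conditions in (9) both permit $\lambda^2=\bar n^{(1+\beta)/2}S^{-1-o(1)}$. Taking the smaller of this $\lambda$ and $n/N$, Lemma B.1 gives
$$\varepsilon\ge S^{-o(1)}\min\{1,\sqrt S\,\bar n^{(1+\beta)/4}/n\}.$$

Every MDP under the first prior lies in $\mathcal M_{\rm unif}(\eta)$ and has value zero. Under the second prior, give the $G_*$ cells the final reward $\mathbf 1\{z_H\ge\vartheta_*(H-1)/2\}$, identifying $\mathbb Z_F$ with the integers in $(-H,H]$.

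Under $\pi_b$ the increments are independent fair signs, while under $\pi$ they have mean $\vartheta_*$. By Hoeffding's inequality, this reward has mean at most $(nS)^{-2}$ under $\pi_b$ and at least $1-(nS)^{-2}$ under $\pi$. Adding it changes the data law by $o(1)$ and makes $J(\pi)\ge\varepsilon/2$. The priors therefore have gap $\varepsilon/2$. Together with the $n^{-1/2}$ bound, this proves the claim. ∎

### B.4 Proof of Theorem 4.2, Part 2

Take $F=2$, and let the only reward be $r_H=z_H\in\{0,1\}$. In $G_0$, all latent states are independent fair bits. In $G_*$, we start from $z_1=1$. Action $+1$ preserves the bit, and action $-1$ redraws it uniformly.

The value of $\pi$ is $1/2$ in $G_0$ and $1$ in $G_*$. The average shift is zero in $G_0$ and at most $H$ in $G_*$. After the first step, each latent state has behavioral probability at least $1/4$. Hence every union of these cells has concentrability $4$.

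If $S<1000s$, then $S\lesssim1$ and the $n^{-1/2}$ bound suffices. Assume otherwise.

A single trajectory distinguishes the cells only if its first $H-1$ actions are $+1$. Thus $\|\mathsf P_1^*-\mathsf P_1^0\|_1=2^{1-H}\le S^{-2}$. For $j$ trajectories with given tags and actions, $Y$ and the rewards form a linear image of the latent bits in $\mathbb Z_2^{R+j}$. Under $G_0$ this vector is uniform on the image, so the likelihood ratio is at most $2^{R+j}$. By (11),
$$\sum(\mathsf P_j^*-\mathsf P_j^0)^2/\mathsf P_j^0\le e\,2^j.$$
We apply Lemma B.1 twice, each time with one decoy type and $B=1$.

First take $G_1=G_0$, $\tau=2$ and
$$\lambda=\min\{n/N,\ \tilde n^{1/4}/(20D^2\sqrt N)\}.$$
Conditions (9) hold. The first prior has no shift and value $1/2$, while the second has value at least $1/2+\varepsilon/2$. This gives gap $\varepsilon/4\gtrsim\min\{1,\sqrt S\,\bar n^{1/4}/n\}$.

Next, if $\sigma>0$, take $G_1=G_*$, $\tau=0$ and
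$$\lambda=10^{-6}D^{-4}\min\{1,\ n/N,\ \sqrt{n\sigma/(HN)}\}.$$
Conditions (9) hold, and the decoy mass is at most $\min(\sigma/H,\varepsilon/2)$. Under the first prior, the MDP thus lies in $\mathcal M_{\rm avg}(\sigma)$ and has value at most $1/2+\varepsilon/4$. Under the second, its value is at least $1/2+\varepsilon/2$. This gives gap $\varepsilon/4\gtrsim\min\{1,S/n,\sqrt{\sigma S/n}\}$.

The largest of these two gaps and $1/(20\sqrt n)$ is $\gtrsim\mathcal R_{\rm avg}$. ∎

## C Proof for Section 5

Suppose that all intervals cover, which has probability at least $1-\delta$. If the rule selects a new policy, its lower endpoint exceeds $J(\pi_b)$ and is at least $J(\pi)-|I_\pi|$ for every $\pi\in\Pi$. If the rule keeps $\pi_b$, then $J(\pi)-|I_\pi|$ is at most the upper endpoint for $\pi_b$. That endpoint exceeds $J(\pi_b)$ by at most the length of the Hoeffding interval. This proves the first claim.

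For the converse, put $\alpha=J(\pi)-J(\pi_b)$, and take any pair of priors from Appendix B with its stated gap $g$. On the events of probability $0.97$, there is $v\in[0,1/2]$ such that $\alpha\le v-g/4$ under the first prior and $\alpha\ge v+g/4$ under the second. The choices are as follows.

- For the Bernoulli pair, $\alpha\in\{0,g/2\}$. Take $v=g/4$.
- In B.3, $\alpha=0$ under the first prior and $\alpha\ge\varepsilon/2$ under the second. Take $v=\varepsilon/4$.
- In B.4, $\alpha$ equals $c=(1-2^{1-H})/2\ge1/4$ times the total mass of type $G_*$. Take $v=3c\varepsilon/4$.

Replace $r_H$ by $1-r_H$, and add the first-step reward $2v\mathbf 1\{a_1=1\}$. This leaves the transitions unchanged and applies the same transformation to both data laws. The advantage of $\pi$ becomes $v-\alpha$. It is at least $g/4$ under the first prior and at most $-g/4$ under the second.

A safe rule selects $\pi$ with probability at most $0.13$ under the second prior, and hence at most $0.33$ under the first. Since $0.33/0.97<1/2$, there is an MDP in the class on which the rule, with probability at least $1/2$, keeps $\pi_b$ and forgoes at least $g/4$. ∎
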